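# Additive indices for binary response without a link function

Claude

*Autonomous unpublished manuscript*

**Abstract**

A binary response is generated by the sign of $X^T\beta+\alpha+m_1(T_1)+\ldots+m_d(T_d)-\varepsilon$. The error has conditional median zero, and its distribution may change with the covariates in an unknown way. We assume $d\ge3$, bounded covariates, a conditional density of $T$ bounded above and below, components in a given Hölder ball of order $s>1$, and an overlap condition. We also assume that the response probability differs from $1/2$ by an amount comparable to the index. No component has to be linear or monotone.

Under these conditions the index is identified up to scale. For every fixed $d\ge 3$ the minimax rate is $n^{-s/(3s+1)}$ in $L_2$ and $(\log n/n)^{s/(3s+1)}$ in the supremum norm. Both rates are attained in polynomial time. A linearity test keeps its level in finite samples and detects alternatives at the $L_2$ rate. The oracle property of additive models fails. Up to a factor $(\log n)^{3/2}$, the $L_2$ rate cannot be improved for $\beta$, for a component of known parametric form, or for testing linearity against one fixed direction. This is already so in a probit model whose unknown scale function is arbitrarily close to a constant.

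## 1 Introduction

In the analysis of binary decisions one often asks whether a curve in a fitted model reflects a real effect of a covariate. Härdle, Huet, Mammen and Sperlich (1998) treat this question for response probabilities $G\{m(X,T)\}$, with a known link $G$ and the index

$$m(x,t)=x^T\beta+\alpha+m_1(t_1)+\ldots+m_d(t_d). \tag{1.1}$$

They estimate $\beta$ and the components, test a component for linearity, and construct uniform confidence bands. They point out that the bias of an estimated component involves all the other components, and they reduce this bias by resampling. Later work established oracle properties: one component can be estimated as well as if the others were given. See Horowitz and Mammen (2004) for a known link, Horowitz and Mammen (2011) for an unknown link, and van de Geer and Muro (2014) and Wahl (2014) for regression with rougher nuisance components.

For binary data a common link, known or not, expresses that the latent error has the same distribution for all individuals. If its scale is $\sigma(x,t)$, the argument of the link becomes $m/\sigma$. A fitted curve may then reflect $\sigma$ and not $m$.

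For linear indices this difficulty was resolved by Manski (1975, 1985), who required only a conditional median of zero. His maximum score estimate converges at the rate $n^{-1/3}$ (Kim and Pollard, 1990). Faster rates are possible under further smoothness (Horowitz, 1992). Mukherjee, Banerjee and Ritov (2021) treat linear indices of growing dimension. Khan (2013) relates the median model to heteroskedastic probit models.

Under a median restriction the data determine only the surface $\{m=0\}$. Nonparametric versions of the binary choice model have fixed the index by a regressor that enters linearly, or by restrictions such as homogeneity; see Matzkin (1992) and Krief (2014). We use additivity instead. The qualitative reason why this can work is known from web geometry (Blaschke and Bol, 1938) and from conjoint measurement (Vind, 1991; Bouyssou and Marchant, 2009): with three or more factors, one level surface can determine an additive function up to scale. Statistical use of this fact needs a quantitative version. We prove one that loses no derivatives and allows turning points and flat pieces. To our knowledge, minimax rates and inference for (1.1) under a median restriction have not been available.

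Section 2 gives the identification inequality. Section 3 constructs an estimate of the index. Sections 4 and 5 treat linearity tests and uniform bands. Section 6 contains the lower bounds. There we show that, without a common link, the influence of one unknown component on the others cannot be removed by any method. The assumptions are summarized in Section 2 and listed in Appendix A1. The remaining appendices contain the proofs.

## 2 Identification of the additive index

We observe independent copies $(Y_i,Z_i)$, $i=1,\ldots,n$, of $(Y,Z)$. Here $Z=(X,T)\in\mathbb R^p\times[0,1]^d$, and the response is coded as $Y=\pm1$. Put $\eta(z)=E(Y|Z=z)$ and $\operatorname{sgn}0=1$.

An *index* is a function $g(z)=x^T\beta_g+\alpha_g+\sum_jg_j(t_j)$ whose components are continuously differentiable and satisfy $\int_0^1 g_j=0$. We use the Hilbert norm

$$\|g\|^2=\alpha_g^2+|\beta_g|^2+\sum_j\int_0^1g_j^2 .$$

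Fix $s>1$ and $M\ge1$. Let $\mathcal F$ be the class of indices with $|\alpha_g|,|\beta_g|\le M$, with components of Hölder norm of order $s$ at most $M$, and with the scale normalization $\sum_j\int g_j^2=1$. Three models will be used.

**Model I.** $\eta\operatorname{sgn}m\ge0$. This holds if $Y=\operatorname{sgn}\{m(Z)-\varepsilon\}$ and $\varepsilon$ has conditional median zero.

**Model II.** $M^{-1}|m|\le\eta\operatorname{sgn}m\le M|m|$. This holds for a suitable $M$ if, in addition, the conditional densities of $\varepsilon$ are uniformly bounded, and are uniformly bounded away from zero near the origin. Their dependence on $z$ is otherwise arbitrary.

**Model III.** $P(Y=1|Z=z)=\Phi\{m(z)/\sigma(z)\}$ with $|\sigma(z)/\sigma_0-1|\le\epsilon$ and $\sigma_0=(12/d)^{1/2}$. Here $X$ and $T$ are independent and uniform on $\{0,1\}^p$ and $[0,1]^d$. This model serves for the lower bounds.

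Assumption (A1) says that $|X|\le M$ and $m\in\mathcal F$. Assumption (A2) bounds the conditional density of $T$ given $X$ above and below. Assumption (A3) is the overlap condition: for a nondegenerate set of values $x$, the index still takes both signs when any one $t_j$ is held fixed. Some condition of this kind is needed, since $m_j$ cannot be recovered where $t_j$ alone decides the sign. For example, (A3) holds with large $M$ for $(2/3)^{1/2}\sum_{j=1}^3\cos2\pi t_j$, which has no monotone component.

We write $\mathcal P$ for the class of laws in Model II that satisfy (A1)–(A3). Unless stated otherwise, positive constants $c,C,n_0$ depend only on $d,p,s,M$.

The role of the dimension can be seen as follows. Let $g$ vanish on $\{m=0\}$, and consider a point of this surface where $m_1',m_2',m_3'$ are nonzero. Near this point the gradients of $g$ and $m$ are parallel on the surface, so that $(g_1'/m_1')(t_1)=(g_2'/m_2')(t_2)$. We can move $t_1$ and $t_2$ separately and stay on the surface by adjusting $t_3$. Hence both ratios are locally constant.

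For $d=2$ the conclusion is false. Suppose that $X^T\beta\in v_0\mathbb Z$ for some $v_0>0$, as is the case for $p=0$ or for a single dummy variable. Let $\varphi$ be any strictly increasing function with $\varphi(v+v_0)=\varphi(v)+v_0$. Then $x^T\beta+\varphi(m_1)-\varphi(-\alpha-m_2)$ has the same sign as $m$.

**Theorem 2.1**
*Let $d\ge3$ and assume (A1)–(A3). Then for all $g\in\mathcal F$,*

$$\|g-m\|^2\le C\,E\big[\,|m(Z)|\,1\{g(Z)m(Z)<0\}\big].$$

In Model II, therefore, $m$ is the only member of $\mathcal F$ that satisfies the median restriction. Moreover, Manski's criterion $E\{Y\operatorname{sgn}g(Z)\}$ falls below its maximum by at least $c\|g-m\|^2$ on the whole class $\mathcal F$.

## 3 Estimation of the additive index

Put

$$\rho=n^{-s/(3s+1)},\qquad \bar\rho=(\log n/n)^{s/(3s+1)} .$$

Split the sample into three parts of size $n'=\lfloor n/3\rfloor$. The procedure has tuning constants $\gamma,\epsilon_0,r_0,A_0$, which do not depend on $n$.

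*Step 1.* Take a finite $\epsilon_0$-net of $\mathcal F$ in the supremum norm, contained in $\mathcal F$. Let $\tilde m$ maximize $\sum Y_i\operatorname{sgn}g(Z_i)$ over this net, using the first part of the sample. Put $G_l=\{t:|\tilde m_l'(t)|\ge3\gamma\}$ and

$$V=\{z:\ t_l\in G_l\text{ for at least two }l\},\qquad V_j=\{z:\ t_l\in G_l\text{ for at least two }l\ne j\}. \tag{3.1}$$

*Step 2.* Let $\mathcal S$ be the space of indices whose components are splines of order $r=\lceil s\rceil+1$ on $k=\lceil\rho^{-1/s}\rceil$ equal intervals. Let $|g|_*$ be the largest absolute value among $\alpha_g$, the entries of $\beta_g$, and the numbers $g_l'(i/(rk))$, $0\le i\le rk$. Define the polytope

$$\mathcal K=\{f\in\mathcal S:\ |f-\tilde m|_*\le r_0,\ \langle f,\tilde m\rangle=\|\tilde m\|^2\}.$$

Let $\Pi$ be the projection onto $\mathcal K$. Define $k_z\in\mathcal S$ by $\langle k_z,g\rangle=g(z)$ for all $g\in\mathcal S$. Start from any $f^{(0)}\in\mathcal K$ and pass once through the second part of the sample, numbered $i=1,\ldots,n'$:

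$$f^{(i)}=\Pi\Big[f^{(i-1)}+\frac{A_0}{i\rho}\,Y_i\,1\{Z_i\in V,\ |f^{(i-1)}(Z_i)|\le\rho\}\,k_{Z_i}\Big]. \tag{3.2}$$

The estimate $\hat m$ is the positive multiple of $f^{(n')}$ with $\sum_j\int\hat m_j^2=1$.

The update (3.2) is a stochastic gradient step for a smoothed score of the type introduced by Horowitz (1992). Related steps are used to learn noisy halfspaces; see Diakonikolas, Kontonis, Tzamos and Zarifis (2020). Step 1 compares a fixed number of candidates. Step 2 solves $n'$ convex quadratic programs with $O(k)$ variables and constraints. For fixed $d,p,s,M$ the computation is thus polynomial in $n$.

**Theorem 3.1**
*Let $d\ge3$. The tuning constants can be chosen, depending only on $d,p,s,M$, so that for $n\ge n_0$,*

$$\sup_{P\in\mathcal P}E\|\hat m-m\|^2\le C\rho^2 .$$

The bound covers $\alpha$, $\beta$ and all components. For twice differentiable components the rate is $n^{-2/7}$, in every dimension $d\ge3$.

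## 4 Tests for linearity of additive components

We compare $\hat m$ with a candidate index on those observations where the two predict opposite responses. Take a $\rho$-net $\mathcal N\subset\mathcal F$ in the supremum norm with $\log|\mathcal N|\le C\rho^{-1/s}$; see van der Vaart and Wellner (1996, Theorem 2.7.1). For $g\in\mathcal N$ put

$$\Delta(g)=\{z\in V:\ g(z)\operatorname{sgn}\hat m(z)<-\rho\}.$$

Let $N(g)$ count the observations of the third part with $Z_i\in\Delta(g)$. Let $S(g)$ count those among them with $Y_i=\operatorname{sgn}\hat m(Z_i)$. Resampling these responses as fair coin flips gives the $p$-value

$$\pi(g)=P\{\operatorname{Bin}(N(g),1/2)\ge S(g)\}.$$

For a level $\alpha_0\in(0,1)$ define

$$\mathcal C=\{f\in\mathcal F:\ \|f-g\|_\infty\le\rho\text{ for some }g\in\mathcal N\text{ with }\pi(g)>\alpha_0\}.$$

Linearity of $m_1$ is rejected if $\mathcal C$ contains no index with a linear first component. If $n$ is so small that $\hat m$ is undefined, we use $\tilde m$ in its place.

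Comparison with fair coins was used for linear indices by Rosen and Ura (2019). The sample splitting follows the idea of Wasserman, Ramdas and Balakrishnan (2020).

**Theorem 4.1**
*(i) Assume Model I and (A1). Then $P(m\in\mathcal C)\ge1-\alpha_0$ for every $n\ge3$ and all tuning constants. In particular, the test has level $\alpha_0$.*

*(ii) Let $d\ge3$ and choose the tuning constants as in Theorem 3.1. For every sufficiently large $K$,*

$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}P\big(\|f-m\|\le K\rho\text{ for all }f\in\mathcal C\big)\ge1-C/K^2 .$$

*Hence the test has asymptotic power at least $1-C/K^2$, uniformly over the laws in $\mathcal P$ for which $m_1$ has $L_2$ distance more than $K\rho$ from the linear functions.*

The same set gives simultaneous tests of other hypotheses, such as monotonicity of a component or $\beta_1=0$. We do not claim that $\mathcal C$ can be computed in polynomial time.

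## 5 Uniform confidence bands

Uniform accuracy is obtained by a local refit. Divide $[0,1]$ into $\lceil\bar\rho^{-1/s}\rceil$ intervals of equal length $w$. For an interval $I$ with left end $t_I$, consider the polynomials

$$\varphi(t)=\sum_{0\le i<\lceil s\rceil}c_i(t-t_I)^i/i!,\qquad c_i\in\bar\rho\mathbb Z\cap[-M,M].$$

On $I$, let $\check m_j$ be a polynomial of this form that maximizes

$$\sum_i Y_i\,1\{Z_i\in V_j,\ T_{i,j}\in I\}\operatorname{sgn}\{\hat m(Z_i)-\hat m_j(T_{i,j})+\varphi(T_{i,j})\}.$$

The sum runs over the third part of the sample. The number of candidates is polynomial in $n$.

**Theorem 5.1**
*Let $d\ge3$ and choose the tuning constants as in Theorem 3.1. Then, for a constant $C$,*

$$\inf_{P\in\mathcal P}P\Big(\max_j\sup_{0\le t\le1}|\check m_j(t)-m_j(t)|\le C\bar\rho\Big)\to1 .$$

The bands $\check m_j\pm C\bar\rho$ cover all components simultaneously, up to the boundary and with the bias included. They are conservative, and their width depends on $s$ and $M$. The next section shows that the order of the width is optimal.

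## 6 Lower bounds and failure of the oracle property

Fix $d\ge3$ and $0<\epsilon\le1/2$. Let $M$ exceed a constant $M_0(d,p,s)$, and let $\mathcal P_\epsilon$ be the set of laws in $\mathcal P$ that follow Model III. In this section and its proofs, constants may also depend on $\epsilon$.

**Theorem 6.1**
*There is $c>0$ such that, for every $j$, all large $n$ and every estimate $m_j^\dagger$,*

$$\sup_{P\in\mathcal P_\epsilon}P\big(\|m_j^\dagger-m_j\|_{L_2}\ge c\rho\big)\ge\tfrac12,\qquad \sup_{P\in\mathcal P_\epsilon}P\big(\|m_j^\dagger-m_j\|_\infty\ge c\bar\rho\big)\ge\tfrac12 .$$

So the rates in Theorems 3.1 and 5.1 are minimax. One might expect better rates for $\beta$ or for a very smooth component. Indeed, suppose that $m_2,\ldots,m_d$ are given and that $m_1$ lies in a known finite-dimensional space of smooth functions. Then the rate $(\log n/n)^{1/3}$ is attainable in $\mathcal P$; see the end of Appendix A5. This is faster than $\rho$ by a power of $n$. The next theorem shows that a single unknown component removes this gain.

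**Theorem 6.2**
*Let $\xi(z)=\cos2\pi t_1$, or let $\xi(z)=x_1$ if $p\ge1$. Put $\vartheta_n=c\rho(\log n)^{-3/2}$. For $\nu=0,1$ let $\mathcal P^\nu$ consist of the laws in $\mathcal P_\epsilon$ whose index is a positive multiple of*

$$\sum_{j=1}^d(t_j-\tfrac12)+A(t_2)+\nu\,\vartheta_n\,\xi(z) \tag{6.1}$$

*for some function $A$ with $\|A\|_\infty\le\rho$. There is $c>0$ such that every sequence of tests $\phi_n$ satisfies*

$$\liminf_{n\to\infty}\Big\{\sup_{\mathcal P^0}E\phi_n+\sup_{\mathcal P^1}E(1-\phi_n)\Big\}\ge1 .$$

The factor that normalizes (6.1) tends to $\sigma_0$. Hence the theorem has three consequences, uniformly over $\mathcal P_\epsilon$.

- No estimate of $\beta$ has error $o_P(\vartheta_n)$. In particular, the cube root rate is unattainable for every finite $s$.
- The same bound holds for $m_1$, even if it is known to be a linear combination of $t-1/2$ and $\cos2\pi t$.
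- No test of linearity has worst-case asymptotic power above its level against the alternatives $\mathcal P^1$ with $\xi=\cos 2\pi t_1$, although the direction of the deviation is known.

By Theorems 3.1 and 4.1, these bounds are sharp up to the factor $(\log n)^{3/2}$. We leave the exact logarithmic factor open.

The proof adds a small wave to the response probability. The phase of the wave decides where the probability crosses $1/2$, and so it decides the value of $\nu$. The unknown function $A$ shifts this phase by many periods. On one short interval of $t_2$ the data say little about $A$. We show that the information from different intervals cannot be combined to recover the phase.

The resulting scale functions are close to a constant, but they are irregular. There is thus no conflict with the faster rates of Horowitz (1992) and Krief (2014), which use additional smoothness.

## A1 Assumptions

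The Hölder norm of order $s$ is the maximum of the supremum norms of the derivatives of orders $0,\ldots,\lceil s\rceil-1$ and of the Hölder constant, with exponent $s-\lceil s\rceil+1$, of the last of them.

**(A1)** The observations are i.i.d., $|X|\le M$, $T\in[0,1]^d$, and $m\in\mathcal F$.

**(A2)** Given $X$, the vector $T$ has a density on $[0,1]^d$ with values in $[M^{-1},M]$.

**(A3)** There is a measurable set $\mathcal X_0\subset\{|x|\le M\}$ such that, for all $x\in\mathcal X_0$, all $j$ and all $t_j\in[0,1]$,

$$\min_{t_{-j}}m(x,t)\le-M^{-1},\qquad\max_{t_{-j}}m(x,t)\ge M^{-1}.$$

The smallest eigenvalue of $E[(1,X^T)^T(1,X^T)1\{X\in\mathcal X_0\}]$ is at least $M^{-1}$.

Here $t_{-j}$ is $t$ without its $j$th coordinate. The norm $\|g\|_\infty$ refers to $\{|x|\le M\}\times[0,1]^d$, and $\|g\|_{1,\infty}=\|g\|_\infty+\max_l\|g_l'\|_\infty$. We write $dz=P_X(dx)\,dt$. By (A2), expectations and $dz$-integrals of nonnegative functions agree up to a factor $M$. By (A3), $P(X\in\mathcal X_0)\ge M^{-1}$, and every index satisfies

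$$M^{-1}\|g\|^2\le\int_{x\in\mathcal X_0}g^2\,dz\le\int g^2\,dz\le C\|g\|^2. \tag{A1.1}$$

For a set $U$ put $R_U(g)=E[|\eta|\,1\{Z\in U,\ \operatorname{sgn}g\ne\operatorname{sgn}m\}]$. In Model I,

$$E[Y\operatorname{sgn}g(Z)1_U(Z)]=E[|\eta|1_U]-2R_U(g). \tag{A1.2}$$

## A2 Proof of Theorem 2.1

We prove a more general statement, which is also used in the later proofs.

Let $\gamma\le1/(2M)$ be a small constant, to be fixed after Lemma A2.3. Until then, constants do not depend on $\gamma$. Call $t$ *regular* for coordinate $l$ if $\gamma\le t\le1-\gamma$ and $|m_l'(t)|\ge5\gamma$. Throughout this appendix, $f$ is an index with

$$\|f-m\|_{1,\infty}\le\gamma. \tag{A2.1}$$

Let $J_l=[u_l^-,u_l^+]$ be the range of $f_l$. For $u\in J_l$ put $\tau_l(u)=\min\{t:f_l(t)=u\}$. This function is lower semicontinuous. Since $f_l$ is $2M$-Lipschitz and $\tau_l^{-1}(B)\subset f_l(B)$ for every set $B$,

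$$\int_{J_l}\varphi(\tau_l(u))\,du\le2M\int_0^1\varphi(t)\,dt\qquad\text{for }\varphi\ge0. \tag{A2.2}$$

Let $E_l$ be the image under $f_l$ of the points that are not regular. At such a point either $|f_l'|\le6\gamma$, or the point is within $\gamma$ of $0$ or $1$. Hence $|E_l|\le C\gamma$. If $u\notin E_l$, then $\tau_l(u)$ is regular.

Put $\mathcal J=\{l:|J_l|\ge1/(4dM)\}$ and $\mathcal J_j=\mathcal J\setminus\{j\}$. Fix $j$, and let $y$ collect a value $x\in\mathcal X_0$ and values of all $t_l$ with $l\notin\mathcal J_j$. Then $f=c_y+\sum_{l\in\mathcal J_j}f_l(t_l)$. The components outside $\mathcal J$ vary by at most $1/(4M)$ in total. Thus (A3) and (A2.1) give

$$c_y+\sum_{l\in\mathcal J_j}u_l^-\le-\frac1{4M},\qquad c_y+\sum_{l\in\mathcal J_j}u_l^+\ge\frac1{4M}. \tag{A2.3}$$

Choose $j$ with the longest range, and apply (A2.3) at a maximum and at a minimum of $f_j$. This gives $\sum_{l\in\mathcal J_j}|J_l|>|J_j|$. Therefore $|\mathcal J|\ge3$, and $|\mathcal J_j|\ge2$ for every $j$.

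Define the slice

$$H_y=\Big\{u\in\prod_{l\in\mathcal J_j}J_l:\ c_y+\sum_l u_l=0\Big\}.$$

On such sets we use Lebesgue measure in all coordinates but one. It does not matter which coordinate is eliminated. By (A2.3), $H_y$ contains exactly one point of the form $\bar u_l=u_l^-+\theta|J_l|$ with a common $\theta$. Each $\bar u_l$ has distance at least some constant $c_*>0$ from the ends of $J_l$. In particular, $H_y$ has measure at least $c$.

**Lemma A2.1**
*Fix $x\in\mathcal X_0$ and the coordinates outside $\mathcal J$. Write $f=c_0+\sum_{l\in\mathcal J}f_l$ and $H=\{u\in\prod_{\mathcal J}J_l:c_0+\sum u_l=0\}$. Let $F(u)=c_0'+\sum_{\mathcal J}\varphi_l(u_l)$ with $c_0'\in\mathbb R$ and $\varphi_l\in L_2(J_l)$. There are numbers $\lambda,k_l$ such that the functions $e_l(u)=\varphi_l(u)-\lambda u-k_l$ satisfy*

$$F=\sum_le_l\ \text{ on }H,\qquad\sum_l\int_{J_l}e_l^2\le C\int_HF^2 .$$

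*Proof.* Number $\mathcal J$ as $1,\ldots,q$, where $q\ge3$, and use the coordinates $u_1,\ldots,u_{q-1}$. The operator $L=\partial_1(\partial_1-\partial_2)$ annihilates every function of a single $u_l$ with $2\le l\le q$. It maps $\varphi_1$ to $\varphi_1''$.

Let $\theta_l$ be $\varphi_l$ minus its $L_2(J_l)$ projection onto the affine functions. Put $\Theta(u)=\int_{u_1^-}^u(u-v)\theta_1(v)\,dv$. Both $\Theta$ and $\Theta'$ vanish at the ends of $J_1$. Extended by zero, $\Theta$ has second order Sobolev norm at most $C\|\theta_1\|_{L_2}$.

For $u_1\in J_1$ let $\bar u_l(u_1)$, $l\ge2$, be the point of the slice described above. These functions are affine in $u_1$, with slopes in $[-1,0]$. Let $\omega$ be a fixed smooth probability density on $\mathbb R^{q-2}$, supported in the $\ell_1$-ball of radius $c_*/2$. Put

$$\Xi(u)=\Theta(u_1)\,\omega\big(u_2-\bar u_2(u_1),\ldots,u_{q-1}-\bar u_{q-1}(u_1)\big).$$

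This function is supported in $H$, and $\|L\Xi\|_{L_2}\le C\|\theta_1\|_{L_2}$. For smooth $\varphi_l$, integration by parts gives $\int_HF\,L\Xi=\int\varphi_1\Theta''$. With $\Xi$ held fixed, this identity extends to $\varphi_l\in L_2$ by continuity. Its right side equals $\|\theta_1\|_{L_2}^2$. Hence $\|\theta_1\|_{L_2}\le C\|F\|_{L_2(H)}$. The same holds for every $\theta_l$.

It follows that the affine function $F-\sum\theta_l$ has $L_2(H)$ norm at most $C\|F\|_{L_2(H)}$. Let $\lambda_l$ be the slope of $\varphi_l-\theta_l$, and put $\lambda=\lambda_q$. On $H$ this affine function equals $c''+\sum_{l<q}(\lambda_l-\lambda)u_l$ for some $c''$. The set $H$ is bounded and contains a ball of radius $c$. So all these coefficients are bounded by $C\|F\|_{L_2(H)}$. Take $e_l=\theta_l+(\lambda_l-\lambda)u$, and add $c''$ to $e_1$. ∎

For a continuous additive function $g$ and $l\ne l'$, define a function of $(x,t_{-l})$ by

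$$\Gamma_{l,l'}=\sup_{t_l}\{g(z)^2:\ f(z)=0,\ t_l\text{ and }t_{l'}\text{ are regular}\},\qquad\sup\emptyset=0 .$$

It is upper semicontinuous. In the next lemma the components of $g$ need not be centered.

**Lemma A2.2**
*Let $\gamma$ be small enough. Fix $j$ and $y$ as in (A2.3), and numbers $\lambda$ and $k_i$, $i\in\mathcal J_j$. Put $e_i(u)=g_i(\tau_i(u))-\lambda u-k_i$, and define $e(y)$ by*

$$g-\lambda f=e(y)+\sum_{i\in\mathcal J_j}\{g_i(t_i)-\lambda f_i(t_i)-k_i\}.$$

*Then, for distinct $l,l'\in\mathcal J_j$,*

$$e(y)^2\le C\int\Gamma_{l,l'}\prod_{i\in\mathcal J_j\setminus\{l\}}dt_i+C\sum_{i\in\mathcal J_j}\int_{J_i}e_i^2 .$$

*Proof.* Since $|\mathcal J_j|\ge2$, any given coordinate can be kept among the free coordinates of $H_y$. Therefore $\int_{H_y}e_i^2\le C\int_{J_i}e_i^2$. For the same reason, the part of $H_y$ where some $u_i\in E_i$ has measure at most $C\gamma$. For small $\gamma$ the remaining part has measure at least $c$.

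On the remaining part, $z=(y,\tau(u))$ is a zero of $f$ whose coordinates in $\mathcal J_j$ are regular. Hence $g(z)^2\le\Gamma_{l,l'}$. Also $e(y)=g(z)-\sum e_i(u_i)$. Square this identity, integrate over the remaining part with $u_l$ eliminated, and use (A2.2). ∎

**Lemma A2.3**
*If $\gamma$ is small enough, every index $g$ satisfies*

$$\inf_\lambda\|g-\lambda f\|^2\le C\sum_{l\ne l'}\int\Gamma_{l,l'}\,dz .$$

*Proof.* Fix $x\in\mathcal X_0$ and the coordinates outside $\mathcal J$. Let $Q$ be the sum, over distinct $l,l'\in\mathcal J$, of the integrals of $\Gamma_{l,l'}$ over the other coordinates. Apply Lemma A2.1 to $F(u)=g(\tau(u))$, where the fixed arguments are suppressed.

Consider the part of $H$ where $u_l\notin E_l$ for at least two $l$. By (A2.2), the integral of $F^2$ over this part is at most $CQ$.

At any other point of $H$, for every $j\in\mathcal J$ there is $l\ne j$ with $u_l\in E_l$. Eliminating a third coordinate gives

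$$\int_{H\cap\{u_l\in E_l\}}e_j^2\le C\gamma\int_{J_j}e_j^2 .$$

Since $F=\sum e_j$ on $H$, we obtain $\sum\int e_j^2\le CQ+C\gamma\sum\int e_j^2$. For small $\gamma$ this yields $\sum\int e_j^2\le CQ$.

The identity $F=\sum e_l$ on $H$ implies that $g-\lambda f=\sum_{\mathcal J}(g_l-\lambda f_l-k_l)$ at the fixed arguments. So for $j\in\mathcal J$, Lemma A2.2 applies with $e(y)=g_j(t_j)-\lambda f_j(t_j)-k_j$. Integration over $t_j$ gives

$$\int_0^1(g_j-\lambda f_j-k_j)^2\le CQ\qquad(j\in\mathcal J). \tag{A2.4}$$

Here $\lambda$ may depend on the fixed arguments. Choose $j_0\in\mathcal J$ and put $\bar\lambda=\int g_{j_0}f_{j_0}/\int f_{j_0}^2$, which does not depend on them. The denominator is at least $c$, since $f_{j_0}$ is Lipschitz and its range has length at least $1/(4dM)$. The components are centered, so (A2.4) gives $(\lambda-\bar\lambda)^2\le CQ$. Hence $\int(g-\bar\lambda f)^2\prod_{\mathcal J}dt_l\le CQ$. Now integrate over the fixed arguments and use (A1.1). ∎

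We fix $\gamma$ so small that the two lemmas hold and that $|E_l|<1/(4dM)$. Choose a constant $\gamma'\le\gamma$ such that each $m_l'$ varies by at most $\gamma/2$ on intervals of length $\gamma'$. Let $G_l$ be any measurable sets with

$$\{|m_l'|\ge4\gamma\}\subset G_l\subset\{|m_l'|\ge2\gamma\}, \tag{A2.5}$$

and define $V,V_j$ by (3.1).

**Lemma A2.4**
*Let $g$ be additive with $\|g\|_{1,\infty}\le B$, where $B\ge1$. Write $\chi=1\{t_l\in G_l,\ t_{l'}\in G_{l'}\}$. With $C$ depending also on $B$,*

$$\Gamma_{l,l'}\le Ch^2+C\int_0^1\chi\,|f|\,1\{g\operatorname{sgn}f<-h\}\,dt_l\qquad(h\ge0), \tag{A2.6}$$

$$\Gamma_{l,l'}\le Ch^2+Ch^{-1}\int_0^1\chi\,g^2\,1\{|f|\le h\}\,dt_l\qquad(0<h\le\gamma'). \tag{A2.7}$$

*Proof.* Let $z^0$ be a zero of $f$ with $t_l^0$ and $t_{l'}^0$ regular. For $|t_l-t_l^0|\le\gamma'$ we have $\chi=1$ and $|f_l'|\ge3\gamma$.

For (A2.6) we may suppose that $|g(z^0)|>2h$. On one side of $t_l^0$, the sign of $f$ is opposite to that of $g(z^0)$. On that side, up to the distance $\gamma'|g(z^0)|/(2B)$, we have $g\operatorname{sgn}f\le-|g(z^0)|/2<-h$. The integral of $|f|$ over this interval is at least $c\,g(z^0)^2$.

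For (A2.7) use the interval $|t_l-t_l^0|\le h/(2M)$. There $|f|\le h$ and $g(z^0)^2\le2g^2+Ch^2$. ∎

We can now show that, for $g\in\mathcal F$ and $h\ge0$,

$$\|g-m\|^2\le CD,\qquad D=h^2+E\big[|m|\,1\{Z\in V,\ g\operatorname{sgn}m<-h\}\big]. \tag{A2.8}$$

The case $h=0$ implies Theorem 2.1.

Lemma A2.3 and (A2.6), with $f=m$, give a number $\lambda$ with $\|g-\lambda m\|^2\le CD$. The scale normalization gives $\big||\lambda|-1\big|\le\|g-\lambda m\|$. This proves (A2.8) if $\lambda\ge0$.

If $\lambda<0$, we obtain $\|g+m\|^2\le CD$. Pointwise,

$$m^2\le C|m|\,1\{g\operatorname{sgn}m<-h\}+2(g+m)^2+2h^2 ,$$

and so $\int_Vm^2dz\le CD$. Each $l\in\mathcal J$ has a regular point, because $|E_l|<|J_l|$. Hence $G_l$ contains an interval of length $\gamma'$ on which $|m_l'|\ge4\gamma$. Using two such coordinates we get $\int_Vm^2dz\ge c$. Thus $D\ge c$, and (A2.8) holds because $\mathcal F$ is bounded. ∎

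## A3 Proof of Theorem 3.1

**Lemma A3.1**
*Assume $P\in\mathcal P$, (A2.1) and (A2.5). Let $I$ be an interval, and put $U=V_j\cap\{t_j\in I\}$. Then, for $v>0$,*

$$P(Z\in V,\ |f|\le v)\le Cv,\qquad P(Z\in U,\ |m|\le v)\le C|I|v. \tag{A3.1}$$

*If $g-m=e_0(x)+\sum_ie_i(t_i)$, then*

$$R_V(g)\le C\sum_{i=0}^d\int e_i^2dz,\qquad R_U(g)\le C|I|\Big\{\sup_Ie_j^2+\sum_{i\ne j}\int e_i^2dz\Big\}. \tag{A3.2}$$

*Proof.* Divide $[0,1]$ into $\lceil1/\gamma'\rceil$ equal intervals. On each interval that meets $G_l$ we have $|f_l'|\ge\gamma/2$. So, with all other arguments fixed, the set $\{t_l\in G_l:|f|\le v\}$ has measure at most $Cv$. This also applies to $f=m$, and (A3.1) follows.

If $\operatorname{sgn}g\ne\operatorname{sgn}m$, then $|m|\le(d+1)|e_i|$ for some $i$. At a point of $V$ there is $l\ne i$ with $t_l\in G_l$. At a point of $V_j$ there is such an $l\notin\{i,j\}$. Use $|\eta|\le M|m|$, integrate first over $t_l$, and sum over $i$ and $l$. This gives (A3.2). ∎

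*The pilot estimate.* Write $R$ for $R_U$ when $U$ is the whole space. Some point $g_0$ of the fixed net satisfies $R(g_0)\le M\epsilon_0$. By (A1.2) and Hoeffding's inequality, $R(\tilde m)\le2M\epsilon_0$ with probability at least $1-Ce^{-cn}$. Theorem 2.1 then gives $\|\tilde m-m\|^2\le C\epsilon_0$.

The set $\mathcal F-\mathcal F$ is compact for $\|\cdot\|_{1,\infty}$, because $s>1$. For any prescribed $\epsilon_1\le\gamma/2$ we can therefore choose $\epsilon_0$ so that

$$\|\tilde m-m\|_{1,\infty}\le\epsilon_1 \tag{A3.3}$$

with probability at least $1-Ce^{-cn}$. On this event the sets $G_l$ of Step 1 satisfy (A2.5).

*The polytope.* We use the following standard properties of splines (Schumaker, 2007, Chapter 6). For $g\in\mathcal F$ there is $\bar g\in\mathcal S$ with $\|\bar g-g\|_\infty\le Ck^{-s}$ and $\|\bar g-g\|_{1,\infty}\le Ck^{1-s}$. Equivalence of norms for polynomials on each knot interval gives $\|k_z\|^2\le Ck$, and $\|g\|_{1,\infty}\le C|g|_*$ for $g\in\mathcal S$. Also $|g|_*\le C\|g\|_{1,\infty}$ for every index.

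Consequently every $f\in\mathcal K$ satisfies $\|f-\tilde m\|_{1,\infty}\le Cr_0+o(1)$. Choose $r_0$ so small that, for large $n$, this is at most $\gamma/2$ and $\|f-\tilde m\|\le1/2$. For large $n$ the set $\mathcal K$ contains a multiple of the spline approximation of $\tilde m$. So $\hat m$ is well defined and bounded, whatever the value of $\tilde m$.

From now on we condition on the first part of the sample and assume (A3.3). Then every $f\in\mathcal K$ satisfies (A2.1). Put $f^\circ=\lambda^\circ\bar m$, with $\lambda^\circ=\|\tilde m\|^2/\langle\bar m,\tilde m\rangle$. If $\epsilon_1$ is small enough relative to $r_0$ and $n$ is large, then

$$f^\circ\in\mathcal K,\qquad\tfrac12\le\lambda^\circ\le2,\qquad\|f^\circ-\lambda^\circ m\|_\infty\le C\rho .$$

Let $f\in\mathcal K$ and $\mu\in\mathbb R$. Taking the inner product of $f^\circ-\mu f$ with $\tilde m$, and using $\|\tilde m\|\ge1$, gives $|1-\mu|\le\|f^\circ-\mu f\|$. Hence $\|f^\circ-f\|\le C\inf_\mu\|m-\mu f\|+C\rho$. We now apply Lemma A2.3 and (A2.7) on the zero set of $f$, with $g=m$ and $h=\rho$. This yields

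$$\|f^\circ-f\|^2\le C\rho^2+C\rho^{-1}E\big[m^2\,1\{Z\in V,\ |f|\le\rho\}\big]. \tag{A3.4}$$

*The recursion.* Put $\Lambda(f)=\rho^{-1}Y1\{Z\in V,|f(Z)|\le\rho\}k_Z$. Where $|f|\le\rho$, Model II gives

$$\eta\,(f^\circ-f)\ge\lambda^\circ\eta m-C\rho|\eta|\ge m^2/(4M)-C\rho^2 .$$

Together with (A3.1) and (A3.4), this shows that for a constant $c_1>0$,

$$E\langle\Lambda(f),f^\circ-f\rangle\ge c_1\|f^\circ-f\|^2-C\rho^2,\qquad E\|\Lambda(f)\|^2\le Ck/\rho .$$

Take $A_0=1/c_1$, and put $\delta_i=E\|f^{(i)}-f^\circ\|^2$. The projection $\Pi$ does not increase the distance to $f^\circ$. Hence

$$\delta_i\le(1-2/i)\,\delta_{i-1}+C\rho^2/i+Ck/(\rho i^2).$$

Multiply by $i(i-1)$ and sum over $i=2,\ldots,n'$. The sum telescopes and gives $\delta_{n'}\le C\rho^2+Ck/(n\rho)\le C\rho^2$.

The quantity $\{\sum_j\int(f_j^{(n')})^2\}^{1/2}$ is at least $1/2$, and it differs from $\lambda^\circ$ by at most $\|f^{(n')}-\lambda^\circ m\|$. Thus $\|\hat m-m\|\le C\|f^{(n')}-\lambda^\circ m\|$. The event on which (A3.3) fails adds at most $Ce^{-cn}$ to the risk. ∎

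## A4 Proof of Theorem 4.1

(i) Fix $g_0\in\mathcal N$ with $\|g_0-m\|_\infty\le\rho$. On $\Delta(g_0)$ we have $m\operatorname{sgn}\hat m<0$, and hence $\eta\operatorname{sgn}\hat m\le0$. Condition on the first two parts of the sample and on all covariates. Then $S(g_0)$ is a sum of $N(g_0)$ independent Bernoulli variables with parameters at most $1/2$. Therefore $P\{\pi(g_0)\le\alpha_0\}\le\alpha_0$.

(ii) We use an inequality familiar from Mammen and Tsybakov (1999). Suppose that $P(Z\in U,|m|\le v)\le C\omega v$ for all $v>0$. For $\Delta\subset U$ we then have $P(Z\in\Delta)\le C\omega v+Mv^{-1}E[|\eta|1_\Delta]$. Optimizing over $v$ gives

$$P(Z\in\Delta)\le C\{\omega\,E[|\eta|1_\Delta]\}^{1/2}. \tag{A4.1}$$

Condition on the first two parts. Assume (A3.3) and $\|\hat m-m\|\le c_2K\rho$, where $c_2$ is a small constant. By Theorem 3.1 this event has probability at least $1-C/K^2-o(1)$. By (A3.2), $R_V(\hat m)\le Cc_2^2K^2\rho^2$.

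Let $g\in\mathcal N$ satisfy $\|g-m\|\ge K\rho/2$, and put $a=E[|\eta|1_{\Delta(g)}]$. For small $c_2$ and large $K$, (A2.8) gives

$$a\ge E\big[|\eta|\,1\{Z\in V,\ g\operatorname{sgn}m<-\rho\}\big]-R_V(\hat m)\ge\max\{cK^2\rho^2,\ 4R_V(\hat m)\}.$$

The variable $Y\operatorname{sgn}\hat m(Z)1_{\Delta(g)}(Z)$ has mean at least $a-2R_V(\hat m)\ge a/2$. By (A3.1) and (A4.1), its second moment is $P\{Z\in\Delta(g)\}\le Ca^{1/2}$. Bernstein's inequality shows that, outside an event of probability $2\exp(-cna^{3/2})$,

$$2S(g)-N(g)\ge n'a/4,\qquad N(g)\le Cn'a^{1/2}.$$

In that case Hoeffding's inequality gives $\pi(g)\le\exp(-cna^{3/2})$.

Now $na^{3/2}\ge cK^3n\rho^3$ and $\log|\mathcal N|\le Cn\rho^3$, while $n\rho^3\to\infty$. So for large $K$, with probability tending to one, $\pi(g)\le\alpha_0$ for all such $g$. By (A1.1), every $f\in\mathcal C$ then satisfies $\|f-m\|\le C\rho+K\rho/2\le K\rho$. ∎

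## A5 Proof of Theorem 5.1

**Lemma A5.1**
*Assume Model II, and let $U$ and $\omega$ be as in (A4.1). Let $\mathcal G$ be a finite class that contains some $g_0$ with $R_U(g_0)\le C_0\omega h^2$. Let $\hat g$ maximize $\sum Y_i1_U(Z_i)\operatorname{sgn}g(Z_i)$ over $\mathcal G$, for $n'$ independent observations. Then, for $K\ge2C_0$,*

$$P\{R_U(\hat g)>K\omega h^2\}\le|\mathcal G|\exp(-cK^{3/2}n'\omega h^3).$$

*Proof.* Let $R=R_U(g)>K\omega h^2$. The variable $Y1_U(\operatorname{sgn}g_0-\operatorname{sgn}g)$ takes values in $\{0,\pm2\}$. By (A1.2) its mean is at least $R$. By (A4.1) its second moment is at most $C(\omega R)^{1/2}$, and the mean does not exceed the second moment. By Bernstein's inequality, the sum of $n'$ copies is nonpositive with probability at most $\exp(-cn'R^{3/2}\omega^{-1/2})$. Sum over $g$. ∎

Condition on the first two parts of the sample. Assume (A3.3) and $\|\hat m-m\|\le\bar\rho$. Since $\rho/\bar\rho\to0$, this event has probability tending to one, uniformly in $\mathcal P$.

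Fix $j$ and $I$. Put $U=V_j\cap\{t_j\in I\}$, $\omega=w$ and $h=\bar\rho$. Let $\mathcal G$ consist of the functions $\hat m-\hat m_j+\varphi$ of Section 5. They are bounded in $\|\cdot\|_{1,\infty}$, and $|\mathcal G|\le n^C$. Rounding the Taylor coefficients of $m_j$ towards zero gives a candidate $\varphi_0$ with $\sup_I|\varphi_0-m_j|\le C\bar\rho$. By (A3.1) and (A3.2), Lemma A5.1 applies.

Since $nw\bar\rho^3\ge c\log n$, a large constant $K$ gives $R_U(\hat g)\le Kw\bar\rho^2$ for all $j$ and $I$ simultaneously, with probability tending to one.

Apply Lemma A2.2 with $f=m$, $g=\hat g$, $\lambda=1$ and $k_i=0$, together with (A2.6) for $h=0$. For $t_j\in I$, the set on which $\chi=1$ lies in $U$, because $l,l'\ne j$. By (A2.2), $\int_{J_i}e_i^2\le C\bar\rho^2$. Integrating over $y$, with $x\in\mathcal X_0$ and $t_j\in I$, gives

$$\int e(y)^2\,dy\le CR_U(\hat g)+Cw\bar\rho^2\le Cw\bar\rho^2 .$$

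Here $e(y)$ equals $(\check m_j-m_j)(t_j)$ plus terms of $\hat m-m$ that do not involve $t_j$. The squared integral of these terms is at most $Cw\bar\rho^2$. Hence $w^{-1}\int_I(\check m_j-m_j)^2\le C\bar\rho^2$. The same bound then holds for the polynomial $\check m_j-\varphi_0$. Equivalence of norms for polynomials of fixed degree gives $\sup_I|\check m_j-m_j|\le C\bar\rho$. ∎

We finally verify the oracle rate quoted in Section 6. A finite-dimensional subfamily of $\mathcal F$ has an $h$-net with at most $n^C$ elements for $h=(\log n/n)^{1/3}$. Apply Lemma A5.1 to this net, with $U=V$ and $\omega=1$. By (A3.2) and (A2.8), the maximizer has error at most $Ch$ with probability tending to one.

## A6 Proof of Theorem 6.1

Put $\Psi=2\Phi-1$ and $u=u(t)=\sum_l(t_l-1/2)$. Let $\chi\ne0$ be smooth, supported in $(0,1)$, bounded by one, and orthogonal to the affine functions. For small $h$ put $K=\lfloor h^{-1/s}\rfloor$. For $\theta\in\{0,1\}^K$ and a small constant $\kappa$ define

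$$A_\theta(t_j)=h\sum_{k=1}^K\theta_k\,\chi(Kt_j-k+1),\qquad\eta_\theta=\Psi\big(u+A_\theta1\{|u|\le h/\kappa\}\big).$$

The corresponding index is $m_\theta=(d/12+\int A_\theta^2)^{-1/2}(u+A_\theta)$. Its normalizing factor is $\sigma_0+O(h^2)$.

The Hölder norm of $A_\theta$ is bounded. With any one coordinate fixed, $u$ takes both values $\pm1/2$, since $d\ge3$. So (A1)–(A3) hold for $M\ge M_0$. Moreover, $\Psi^{-1}(\eta_\theta)=(u+A_\theta)\{1+O(\kappa)\}$. For small $\kappa$ and $h$ the laws therefore belong to $\mathcal P_\epsilon$.

If $\theta$ and $\theta'$ differ in $J$ places, the Kullback–Leibler divergence between the two samples is at most $Cnh^{3+1/s}J$. We use two families, with a small constant $c_3$.

- For $h=c_3\rho$, the Varshamov–Gilbert bound gives $e^{cK}$ vectors whose components $m_j$ are $ch$ apart in $L_2$. The divergences are at most $Cc_3^{3}K$.
- For $h=c_3\bar\rho$, the $K$ unit vectors give components that are $ch$ apart in the supremum norm. The divergences are at most $Cc_3^3\log n$, and $\log K\ge c\log n$.

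Fano's inequality (Tsybakov, 2009, Chapter 2) gives both claims. ∎

## A7 Proof of Theorem 6.2

We compare two mixtures, as is usual for nonsmooth functionals; see Lepski, Nemirovski and Spokoiny (1999). The erasure device in Step 3 is related to information percolation; see Polyanskiy and Wu (2020).

Let $\Psi$ and $u$ be as in Appendix A6, and put $\ell=\log n$. For small constants $\kappa<1/2$ and $c_4<1$ define

$$R=c_4\rho,\qquad K=\lfloor R^{-1/s}\rfloor,\qquad\varsigma=\frac R{2\sqrt\ell},\qquad\delta=\frac\varsigma{5\ell},\qquad\vartheta_n=\kappa\delta .$$

Thus $\vartheta_n$ has the form stated in the theorem.

*Step 1. Construction of the laws.* Let $\psi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and equal to $1$ near $1$. Divide the range of $t_2$ into $K$ equal cells. For $a=(a_0,\ldots,a_K)$ put

$$A(t_2)=a_{k-1}+(a_k-a_{k-1})\,\psi(Kt_2-k+1)\qquad\text{on the }k\text{th cell}.$$

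Define

$$\zeta(z)=\frac{(1-\kappa)\Psi\{\kappa\delta\xi(z)\}}{\kappa\delta\cos\{\kappa\xi(z)\}},\qquad L_\nu(v)=(1-\kappa)\Psi(v)+\kappa\delta\zeta\sin\Big(\frac v\delta+\frac{\nu\pi}2\Big).$$

Then $|\zeta|\le(2/\pi)^{1/2}/\cos(1/2)<1$, and $L_\nu(-\nu\vartheta_n\xi)=0$ for $\nu=0,1$. Let $\mathcal B$ be the strip $\{|u|\le R/\kappa\}$, and put

$$\eta_{a,\nu}(z)=\begin{cases}L_\nu\{u+A(t_2)\},&z\in\mathcal B,\\(1-\kappa)\Psi(u),&z\notin\mathcal B.\end{cases}$$

Suppose that $\max_k|a_k|\le R$, and write $F_\nu$ for the function (6.1). Outside $\mathcal B$, both $F_\nu/u$ and $\Psi^{-1}(\eta_{a,\nu})/u$ equal $1+O(\kappa)$. For $|v|\le2R/\kappa$ we have $L_\nu'(v)=\Psi'(0)\{1+O(\kappa)+o(1)\}$. Inside $\mathcal B$ we apply the mean value theorem at the zero of $L_\nu$. In both regions we obtain, uniformly,

$$\Psi^{-1}(\eta_{a,\nu})=F_\nu\{1+O(\kappa)+o(1)\}.$$

The Hölder norm of $A$ is at most $CRK^s\le C$, and $\|A\|_\infty\le\rho$. The factor that normalizes $F_\nu$ tends to $\sigma_0$. As in Appendix A6, it follows that the law belongs to $\mathcal P^\nu$ if $\kappa$ is small and $n$ is large. We fix such a $\kappa$.

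Let $a_0,\ldots,a_K$ be independent $N(0,\varsigma^2)$ variables. Then

$$P(\max_k|a_k|>R)\le2(K+1)n^{-2}\to0 .$$

It therefore suffices to show that the total variation distance between the two mixtures over $a$, for $\nu=0$ and $\nu=1$, tends to zero. In doing so we may change the laws on the event $\max_k|a_k|>R$.

*Step 2. A more informative experiment.* Given $T_2$, the variable $u(T)$ has a density bounded by one. So the expected number of observations that fall in $\mathcal B$ and in a given cell is at most

$$\frac{2nR}{\kappa K}\le\frac{4c_4^{3+1/s}}{\kappa}R^{-2}.$$

Choose $c_4$ so that this is at most $R^{-2}/200$. By Bernstein's inequality, with probability tending to one all these counts are at most $N=R^{-2}/100$. We condition on a design with this property. Its distribution does not depend on $(a,\nu)$.

Responses outside $\mathcal B$ carry no information about $(a,\nu)$. For $Z_i\in\mathcal B$ let $U_i$ and $W_i$ be variables that are all independent given $a$, with

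$$U_i\sim N(A(T_{i,2}),1),\qquad W_i\in\{-1,1\},\qquad E(W_i|a)=\delta\zeta_i\sin\Big\{\frac{u_i+A(T_{i,2})}\delta+\frac{\nu\pi}2\Big\}.$$

Here $u_i=u(T_i)$ and $\zeta_i=\zeta(Z_i)$. The response $Y_i$ can be generated as $\operatorname{sgn}(u_i+U_i)$ with probability $1-\kappa$, and as $W_i$ otherwise. It is therefore enough to compare the laws of $(U,W)$.

The law of $U$ does not depend on $\nu$. The vector $(A(T_{i,2}))_i$ equals $Da$, where the rows of the matrix $D$ are probability vectors and its column sums are at most $2N$. Hence $D^TD\le2NI\le\varsigma^{-2}I$. Given $U$, the vector $a$ is thus Gaussian with covariance matrix

$$(\varsigma^{-2}I+D^TD)^{-1}\ge\tfrac12\varsigma^2I. \tag{A7.1}$$

*Step 3. Random erasure of cells.* Put $b_k=a_k+\nu\delta\pi/2$. In cell $k$ the mean of $W_i$ is

$$\mu_i(\theta,\theta')=\delta\zeta_i\sin\{(u_i+\theta+\theta'\psi_i)/\delta\},$$

evaluated at $\theta=b_{k-1}$ and $\theta'=b_k-b_{k-1}$. Here $\psi_i=\psi(KT_{i,2}-k+1)$. We truncate $\theta'$ to $[-2R,2R]$. This changes nothing if $\max_k|a_k|\le R$. Let $Q_k(\cdot|\theta,\theta')$ be the joint law of the $W_i$ in cell $k$. We claim that

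$$\sum_w\ \inf_{\theta\in\mathbb R,\ |\theta'|\le2R}Q_k(w|\theta,\theta')\ge\tfrac12 . \tag{A7.2}$$

Let $w_i$ be independent fair signs. The left side of (A7.2) equals $E\inf\prod_i(1+w_i\mu_i)$. We use $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, and Jensen's inequality. They give the lower bound

$$\exp\Big(-E\sup\Big|\sum_iw_i\mu_i\Big|-N\delta^2\Big).$$

Put $S(\theta')=\sum_iw_i\zeta_i\exp\{\mathrm i(u_i+\theta'\psi_i)/\delta\}$. Then $|\sum w_i\mu_i|\le\delta|S(\theta')|$ for all $\theta$. By orthogonality of the signs,

$$\delta\,E\sup_{|\theta'|\le 2R}|S(\theta')|\le\delta\,E|S(0)|+\delta\int_{-2R}^{2R}E|S'(v)|\,dv\le\sqrt N(\delta+4R)=0.4+o(1).$$

Also $N\delta^2\to0$. This proves (A7.2) for large $n$.

Consequently $Q_k=\frac12Q_k^0+\frac12Q_k^1(\cdot|\theta,\theta')$, where the probability measure $Q_k^0$ is free of $(\theta,\theta')$. The probability measure $Q_k^1=2Q_k-Q_k^0$ has period $2\pi\delta$ in $\theta$. So $W$ can be generated as follows. Erase each cell independently with probability $1/2$. Draw from $Q_k^0$ in the erased cells and from $Q_k^1$ in the others. We add the erasure pattern to the data.

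The cells that are not erased join the nodes $0,\ldots,K$ into blocks of consecutive nodes. With probability at least $1-K2^{-2\ell}\to1$, every block has at most $3\ell$ nodes. Given the pattern and $a$, the law of $W$ depends on $(a,\nu)$ only through $b$. It is unchanged if a multiple of $2\pi\delta$ is added to all $b_k$ in one block.

*Step 4. The phases are almost uniform.* Condition on $U$ and on an erasure pattern whose blocks have at most $3\ell$ nodes. By (A7.1) we can write $a=a'+2^{-1/2}\varsigma\,e$, where $e$ is a standard normal vector independent of $a'$. Decompose $e$ into its block means $\bar e_B\sim N(0,1/|B|)$ and the residual vector $e^\perp$. All of these are independent.

Given $(a',e^\perp)$, the law of $W$ depends on $\nu$ and on the block means only through the phases

$$\frac{\varsigma\,\bar e_B}{\sqrt2\,\delta}+\frac{\nu\pi}2\pmod{2\pi}.$$

These are independent wrapped normal variables. Their variance parameters are

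$$v_B=\frac{\varsigma^2}{2\delta^2|B|}\ge\frac{25\ell^2}{6\ell}\ge4\ell .$$

With respect to the uniform law, a wrapped normal law with mean $\mu$ and variance parameter $v$ has the density $1+2\sum_{j\ge1}e^{-j^2v/2}\cos j(\cdot-\mu)$. Each phase is therefore within total variation distance $2n^{-2}$ of the uniform law, for both values of $\nu$.

There are at most $K+1$ blocks. Hence the two conditional laws of $W$ differ by at most $4(K+1)n^{-2}\to0$ in total variation. The excluded designs and erasure patterns have probability tending to zero. So the distance between the two mixtures tends to zero, and the theorem follows. ∎
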